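\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\mar}{mar}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\Dec}{Dec}
\DeclareMathOperator{\ReLU}{ReLU}

\title{Learning to Execute Algorithms Exactly\\ with a Single Inexact Neural Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trained neural networks usually make some errors, whereas an algorithm must be correct on every input. Recent proofs of exact algorithmic execution eliminate the errors by solving the training dynamics in closed form, using ensembles of infinitely wide networks and hand-designed data. We ask whether ordinary statistical accuracy is already enough, and prove a threshold theorem showing that it is. There are an absolute constant $\varepsilon_0>0$ and a universal instruction set with the following property. Train one network, of any depth, by any method that treats coordinates symmetrically. Suppose that it is $L$-Lipschitz and has margin error at most $\varepsilon_0$ on one random test state. Then, outside an event of probability $e^{-\Omega(n)}$, iterating it with rounding carries out every computation on $n$ bits of memory correctly, for all inputs and for any number of steps. The input dimension is $O(L^2n)$, which is optimal up to a factor $\log L$. As an unconditional consequence, one two-layer ReLU network of width $O(\ell)$, trained by plain stochastic gradient descent on $O(\ell)$ random state transitions, adds and multiplies all pairs of $\ell$-bit numbers exactly. The proof combines a sharp bound on the worst-case error of a Lipschitz network with instructions that correct the errors of the network executing them.
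\end{abstract}

\section{Introduction}

Neural networks are increasingly used to run algorithms, but learning theory mostly bounds their error on average over a distribution. An algorithm visits states that are far from random, and one wrong bit can change its answer. Gy\"orgy et al.\ \cite{gyorgy} argue that this gap is fundamental, and that reliable reasoning requires a move from statistical to exact learning.

Back de Luca, Giapitzakis and Fountoulakis \cite{source} showed that exact execution can be learned. They divide an algorithm into local instructions, train on the instructions, and iterate the trained model. They then compute the model in the Neural Tangent Kernel (NTK) regime and verify that it never errs. For $\ell$-bit arithmetic this uses $O(\ell)$ orthonormal examples, an ensemble of $O(\ell^2)$ infinitely wide networks, and an encoder that matches the state against templates at every iteration. The approach does not reach networks whose training we cannot solve, or networks that make mistakes.

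We prove that exact execution needs neither a description of the training dynamics nor an error-free network. It follows from a symmetry of training that standard methods share, together with two conditions that can be checked afterwards: a Lipschitz bound, and a small \emph{constant} error on a test example. The network may be wrong on a constant fraction of its outputs at every iteration, and these errors may depend on the whole state.

\textbf{Contributions.}
\begin{enumerate}
\item \textbf{From average error to worst-case error.} Let an $L$-Lipschitz network evaluate many $r$-bit instructions with test error $\varepsilon$. Reserve a fraction of order $1/L^2$ of the instructions for computation. Then on \emph{all} states of the reserved part, its error rate is at most $2^r\varepsilon$ plus an arbitrarily small constant (Theorem~\ref{thm:worst}). The factor $2^r$ is optimal.
\item \textbf{A threshold theorem for learned computation.} Below an absolute error threshold, one network in a deterministic loop executes every bounded-memory algorithm exactly (Theorem~\ref{thm:main}), with nearly optimal input dimension (Proposition~\ref{prop:lower}). If the loop may take majority votes among outputs, any error below $1/2$ on each input pattern suffices (Theorem~\ref{thm:vote}).
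\item \textbf{Exact arithmetic by stochastic gradient descent (SGD).} A two-layer ReLU network with both layers trained meets the conditions (Theorem~\ref{thm:sgd}). This keeps the $O(\ell)$ sample size of \cite{source}, with one network of width $O(\ell)$, uniformly random examples, and no encoder inside the loop.
\end{enumerate}

\section{Literature review}

The NTK analysis of \cite{source} was extended to graph neural networks in \cite{graph}, again with ensembles of infinitely wide networks. Other exactness results analyze near-minimizers of a regularized loss \cite{nerem}, or extract a discrete controller from a trained model and verify it \cite{papazov}. Statistical guarantees for learning computations \cite{wei,malach} cover more general training, but hold only on average. On the negative side, identifying a function exactly from random examples \cite{gyorgy} and certifying it from examples \cite{cert} can both require exponentially many examples. These bounds concern a model that must equal its target. They do not apply here, because only the result of our loop is exact.

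The symmetry of gradient-based training has mainly been used for lower bounds \cite{ng,abbe,gyorgy}. We use it to show that a network cannot concentrate its errors on the coordinates that an algorithm uses. Self-correcting programs \cite{blr} also turn average-case into worst-case correctness, by means of a reliable randomized procedure around the faulty program. Our main loop has no such procedure and uses no fresh randomness. The voting variant resembles the multi-input multi-output networks studied empirically in \cite{mimo}.

Von Neumann \cite{vn} introduced reliable computation with independently failing gates, and G\'al and Szegedy \cite{gs} introduced adversarial failures. Recent work on the adversarial model covers classical circuits \cite{anshu} and quantum circuits \cite{bgv}, for which a constant fraction of errors has been reached \cite{constfrac}. We do not claim tolerance of adversarial errors as a contribution in itself. We need it in a particular form, with linear size, one fixed wiring for all time steps, and no reliable clock or controller, and we give a direct construction. It uses expander codes \cite{ss,zemor} on Cayley graphs \cite{kw} and a basis in the style of Jennings \cite{jennings}. To our knowledge, no earlier result derives exact execution from the test error and Lipschitz constant of an otherwise arbitrary trained network.

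\section{Notation and preliminaries}

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean or operator norm. Network inputs and labels are bits $\pm1$, where $+1$ means true, and $\sign(0)=+1$. The letters $C,c$ denote positive constants that may change from line to line.

\textbf{Instructions and networks.} An \emph{instruction} is a map $\varphi:\{\pm1\}^r\to\{\pm1\}^{r'}$. Following \cite{source}, we call its input patterns \emph{templates}. A state $s=(s_1,\dots,s_B)$ consists of $B$ \emph{blocks} of $r$ bits, so its dimension is $k=rB$. Its label is
\[
f(s)=(\varphi(s_1),\dots,\varphi(s_B)).
\]
A \emph{network} is any map $g:\{\pm1\}^k\to\R^{r'B}$. It is $L$-Lipschitz if $\|g(s)-g(s')\|\le L\|s-s'\|$ for all states $s,s'$. We always take $L\ge1$. For a ReLU network, the product of the operator norms of the layers is a Lipschitz bound. The margin of block $i$ and the error at a test state $z$ are
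\[
\mar_i(s)=\min_{o\in[r']}f(s)_{i,o}\,g(s)_{i,o},\qquad
\err(g,z)=\tfrac1B\,\bigl|\{i:\mar_i(z)<\tfrac14\}\bigr|.
\]
The value $1/4$ only fixes the scale of $g$.

\textbf{Symmetry of training.} A permutation $\pi$ of $[B]$ acts on inputs and outputs by permuting blocks, and $f(\pi s)=\pi f(s)$. A random network $g$ is \emph{exchangeable} if $\pi g\pi^{-1}$ has the same law as $g$ for every $\pi$.

Consider any architecture whose first and last layers are fully connected and have i.i.d.\ initial weights. Train it on independent uniform states and their labels by gradient descent, SGD or Adam, with the same loss on every output. The result is exchangeable. Indeed, applying $\pi$ to the data and the initial weights preserves their joint law and applies $\pi$ to every iterate \cite{ng,abbe}. The learner is not told which coordinates form a block. Any other network can be made exchangeable by conjugating it with a uniformly random $\pi$ after training.

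\begin{lemma}\label{lem:sym}
Let $g$ be exchangeable. Let $(s,s')$ be a pair of states independent of $g$, whose law is invariant under permutations of a set $I\subseteq[B]$. Let $F=F(g,s,s')\subseteq[B]$ satisfy $F(\pi g\pi^{-1},\pi s,\pi s')=\pi F(g,s,s')$. Then $F\cap I$, given its size, is a uniformly random subset of $I$. In particular, for $A\subseteq I$ and any integer $t\ge0$,
\[
\PP\bigl[\,|F\cap I|\le p|I|\text{ and }|F\cap A|\ge t\,\bigr]\le\binom{|A|}{t}p^t .
\]
\end{lemma}
\begin{proof}
The law of $F\cap I$ is invariant under permutations of $I$. A uniformly random subset of density at most $p$ contains $t$ given elements with probability at most $p^t$.
\end{proof}

\section{Algorithmic execution via self-correcting instructions}\label{sec:machine}

A \emph{machine} consists of $b$ blocks and a wiring, which assigns a distinct output coordinate to each of the $rb$ input coordinates. In one step, every block applies $\varphi$ and the wired outputs become the next state. A run $u_0,u_1,\dots$ is \emph{$\delta$-faulty} if at each step the outputs of at most $\delta b$ blocks are replaced by arbitrary bits.

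One instruction will be enough. The \emph{AND instruction} has $r=2$ inputs and $r'=8$ outputs: four copies of the conjunction of its inputs and four copies of the negation of this conjunction.

An algorithm is a Turing machine $\M$ with one binary tape. An input $x\in\{0,1\}^n$ is \emph{valid} if $\M$, started on $x$, halts without leaving these $n$ cells. We write $T(x)\ge1$ for its running time and $\M(x)$ for the final tape.

\begin{theorem}[Self-correcting instructions]\label{thm:machine}
For every $\M$ there are constants $\delta,C>0$ and $\tau\in\mathbb N$ with the following property. For every $n$ there are a machine with $b\in[n,Cn]$ AND blocks and maps $\Enc,\Dec$ such that, for every valid $x$, every $\delta$-faulty run from $u_0=\Enc(x)$ satisfies
\begin{equation}\label{eq:exact}
\Dec(u_t)=\M(x)\quad\text{for all multiples $t$ of $\tau$ with } t\ge Cn^2T(x).
\end{equation}
The map $\Enc$ is affine over $\F_2$. The map $\Dec$ reads a fixed set of blocks and decodes a linear error-correcting code that does not depend on $\M$.
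\end{theorem}
\begin{proof}[Proof outline]
The faults may erase any small part of the state, so the tape, the head position and the control state must each be spread over a constant fraction of the machine. We keep them in a constant number of registers, each encoded by one expander code with a large symmetry group. Adding two registers and applying a symmetry are local operations. Testing a register for zero is also local, up to a few errors, because nonzero codewords have many nonzero bits. When the group is a $2$-group, these three operations suffice to read and write every tape cell. Appendix~\ref{app:machine} has the full proof.
\end{proof}

Encoding and decoding happen once each, outside the loop, and perform no part of the algorithm. Some encoding is unavoidable, since any single bit of the state may be corrupted.

\subsection{Algorithmic examples: addition, multiplication and general programs}

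The schoolbook algorithms add and multiply $\ell$-bit numbers on $n=O(\ell)$ cells, in $O(\ell^2)$ and $O(\ell^3)$ steps. Theorem~\ref{thm:machine} turns them into machines with $O(\ell)$ blocks. If $\M$ is a universal Turing machine, the program is part of the input and all constants are absolute. One machine then runs every program whose description and simulated memory fit in $n$ cells.

\section{Exact learnability Part I: worst-case behavior of a trained network}

\subsection{Input specification}

To run a machine with $b$ blocks, we train on $B>b$ blocks. The first $b$ blocks are \emph{active} and hold the machine, and the others are \emph{spare}. We list the wired outputs first, so the first $rb$ bits of a label are the next state of the machine.

After training, we draw one uniform state $z$, independently of $g$, and use it as the test example. We then keep the spare blocks at their values in $z$ forever. For $A\subseteq[b]$ and $u\in\{\pm1\}^{rb}$, let $z^{A\gets u}$ be the state that equals $u$ on the blocks in $A$ and $z$ elsewhere. The network is iterated as
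\begin{equation}\label{eq:loop}
u_{t+1}=\text{the first $rb$ coordinates of }\sign g\bigl(z^{[b]\gets u_t}\bigr).
\end{equation}
The fixed inputs can be absorbed into the first-layer biases, so \eqref{eq:loop} is an ordinary network applied to its own rounded output.

\subsection{Worst-case error theorem}

The states that \eqref{eq:loop} visits depend on the earlier errors of the network, so they cannot be treated as fresh test points. We therefore bound the error on all states at once. Let $E(s)=\{i:\mar_i(s)\le0\}$. This set contains every block with a wrong rounded output.

\begin{theorem}[Worst-case error]\label{thm:worst}
For every $r\ge1$ and $\varepsilon,\zeta\in(0,1)$ there are $C,c>0$ such that the following holds for every $r$-bit instruction. If $g$ is exchangeable and $B\ge CL^2b$, then
\[
\PP\Bigl[\,g\text{ is $L$-Lipschitz},\ \ \err(g,z)\le\varepsilon,\ \ \max_{u}\bigl|E(z^{[b]\gets u})\cap[b]\bigr|>(2^r\varepsilon+\zeta)\,b\,\Bigr]\le Ce^{-cb}.
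\]
\end{theorem}
\begin{proof}[Proof outline]
A direct union bound over $u$ only gives an error rate of order $r/\log(1/\varepsilon)$, so we first decouple the active blocks. Fix a set $A$ of them and reset the others to $z$. By the Lipschitz bound, only $O(L^2b)$ outputs move appreciably. By symmetry these outputs almost never lie in $A$, and this event is rare enough for a union bound over all $u$ and $A$. Hence a set of blocks that fails on some state also nearly fails when only its own inputs are chosen. This costs a factor of about $2^r\varepsilon$ in probability per block, and counting small subsets of a failing set gives the claim. Appendix~\ref{app:worst} has the full proof.
\end{proof}

\begin{remark}
The factor $2^r$ cannot be improved. Make each block defective independently with probability $p$, and let $g=f$ except that defective blocks negate their outputs on one fixed template. This network is exchangeable and $\sqrt{r'}$-Lipschitz. Its test error is about $p/2^r$, and its worst-case error on the active blocks is about $p$.
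\end{remark}

\section{Exact learnability Part II: the threshold theorem}

We now use the machine of Theorem~\ref{thm:machine}. We say that $g$ \emph{executes $\M$ exactly} if the loop \eqref{eq:loop}, started from $\Enc(x)$, satisfies \eqref{eq:exact} for every valid $x\in\{0,1\}^n$.

\begin{theorem}[Threshold theorem]\label{thm:main}
For every $\M$ there are $\varepsilon_0,C,c>0$ such that, for all $n$, all $L\ge1$, every input dimension $k=2B\ge CL^2n$ and every exchangeable network $g$,
\[
\PP\bigl[\,g\text{ is $L$-Lipschitz},\ \ \err(g,z)\le\varepsilon_0,\ \ g\text{ does not execute $\M$ exactly}\,\bigr]\le Ce^{-cn}.
\]
For a fixed universal $\M$, the threshold $\varepsilon_0$ is an absolute constant that serves for all programs.
\end{theorem}
\begin{proof}
Take $\delta$ and $b$ from Theorem~\ref{thm:machine}, and apply Theorem~\ref{thm:worst} with $r=2$ and $\varepsilon_0=\zeta=\delta/5$. Suppose that $g$ meets the two conditions and that the event in Theorem~\ref{thm:worst} does not occur. Then at most $\delta b$ active blocks are wrong on any state. Every run of \eqref{eq:loop} is therefore $\delta$-faulty, and \eqref{eq:exact} follows.
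\end{proof}

The theorem is also a certificate. One labeled example and the norms of the weight matrices vouch for all $2^n$ inputs, with an exponentially small probability of false acceptance. The running time of the algorithm does not enter the bound.

We next show that standard training passes this check. Let $\mu=\E f(s)$, whose entries are $\pm1/2$, and consider
\begin{equation}\label{eq:net}
g(s)=\mu+\sqrt{2/n_h}\;V\ReLU(Ws),\qquad W\in\R^{n_h\times k},\quad V\in\R^{4k\times n_h}.
\end{equation}
Initially $W$ has independent standard Gaussian entries and $V=0$. Both matrices are trained by SGD with step size $\eta$ on the loss $\frac12\|g(s)-f(s)\|^2$, using one fresh uniform state per step. Training stops at a uniformly random step in $\{0,\dots,m-1\}$.

\begin{theorem}[Exact execution by SGD]\label{thm:sgd}
For every $\M$ and $\beta\in(0,1)$ there is a constant $\rho$ such that, for every $n$, some $k=O(n)$ has the following property. The network \eqref{eq:net} with $n_h=\rho^3k$, $m=\rho^2k$ and $\eta=1/(\rho k)$ executes $\M$ exactly with probability at least $1-\beta$. In particular, one network of width $O(\ell)$, trained on $O(\ell)$ random examples, adds and multiplies all pairs of $\ell$-bit numbers exactly.
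\end{theorem}

The proof is in Appendix~\ref{app:sgd}. It only has to establish a constant test error, which is why linear width and linearly many examples suffice.

The threshold $\varepsilon_0$ is small because the network must correct its own errors. If the loop may aggregate predictions, as it does in \cite{source}, then one network can act as its own ensemble, and any advantage over guessing is enough.

\begin{theorem}[Threshold $1/2$ with voting]\label{thm:vote}
Take any $r$-bit instruction, any machine with $n$ blocks, and $\theta,\beta\in(0,1/2)$. Place $R=\lceil2\theta^{-2}(rn+\ln(n/\beta))\rceil$ copies of the machine on the first $b=Rn$ blocks. Let $g$ be exchangeable, and fix a state $z$ in which every template occurs on at least $130rL^2b/\theta$ spare blocks. Outside an event of probability $\beta$, the following implication holds.

Suppose that $g$ is $L$-Lipschitz and that, for each template, at most a $1/2-\theta$ fraction of the spare blocks carrying it have $\mar_i(z)<1/4$. Then for every machine state, loading it into all copies, with the spare blocks as in $z$, and taking the majority of the rounded outputs over the copies gives the correct next state.
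\end{theorem}

This version has no slowdown and needs no error-correcting code. The constant $1/2$ is optimal, since negating each block independently with probability $1/2$ makes the votes uninformative. Finally, the dimension $O(L^2n)$ in Theorem~\ref{thm:main} cannot be much reduced, whatever wiring and encoding are used.

\begin{proposition}[Dimension lower bound]\label{prop:lower}
Let $L\ge6$, $n\ge2$ and $k\le L^2n/(32\log_2L)$. For the AND instruction there is an exchangeable $L$-Lipschitz network with $\PP[\err(g,z)>0]\le2^{-n/4}$ and the following property. Among any $2^n$ distinct states chosen independently of $g$, two have the same output with probability at least $1-2^{2-n/2}$.
\end{proposition}

Two such initial states produce the same run, so the loop cannot even copy an $n$-bit input. In particular, the Lipschitz condition cannot be dropped. Both results are proved in Appendix~\ref{app:rest}.

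\section{Limitations and future work}

We have shown that, with suitable instructions, a Lipschitz network with small constant test error executes algorithms exactly, however its symmetric training reached that error.

The guarantees are asymptotic. We have not optimized $\varepsilon_0$, which is extremely small, and the constants in the dimension are correspondingly large. The loop takes $O(n^2)$ iterations per step of the algorithm, far more than in \cite{source}. Theorem~\ref{thm:vote} has explicit constants and no slowdown, but needs reliable voting and quadratic dimension. It would be useful to have the advantages of both.

As in \cite{source}, the memory is bounded, and the examples are transitions of a machine that we design. We do not show that a network can discover such a machine from operands and results alone. Training on actual executions would also break the symmetry between active and spare blocks, and it is open whether a threshold exists for such data.

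\appendix

\section{Constructive proof of Theorem~\ref{thm:machine}}\label{app:machine}

In this appendix bits are elements of $\F_2$. Constants may depend on $\M$ but not on $n$.

\subsection{A group algebra with a triangular basis}

For $t\ge1$ let $\Gamma_t=\{\gamma\in\mathrm{SL}_3(\mathbb Z):\gamma\equiv I\bmod 2^t\}$. Let $U_1,\dots,U_8$ be the six matrix units $E_{il}$ with $i\ne l$, together with $E_{ii}+E_{i,i+1}-E_{i+1,i}-E_{i+1,i+1}$ for $i=1,2$. Each has square zero, and modulo $2$ they form a basis of the trace-zero matrices. Put $a_p=I+2U_p\in\Gamma_1$, so that $a_p^{2^h}=I+2^{h+1}U_p$.

The map $I+2^tU\mapsto U\bmod2$ is a homomorphism on $\Gamma_t$ with kernel $\Gamma_{t+1}$. Its values have trace zero because the determinant is $1$, and it is invariant under conjugation by $\Gamma_1$. Hence $\Gamma_t/\Gamma_{t+1}\cong\F_2^8$ is central in $\Gamma_1/\Gamma_{t+1}$, and the elements $a_p^{2^{t-1}}$ form a basis of it.

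Let $j\ge2$ be least with $2^{8j}\ge n$, and put
\[
G=\Gamma_1/\Gamma_{j+1},\qquad \nu=8j,\qquad N=|G|=2^\nu=\Theta(n),\qquad \A=\F_2[G].
\]
The order of $a_1$ in $G$ is $Q=2^j$. Define $\gamma_{8h+p}=a_p^{2^h}$ for $0\le h<j$ and $p\in[8]$. By the previous paragraph, the subgroups $G_i=\langle\gamma_{i+1},\dots,\gamma_\nu\rangle$ form a chain $G=G_0>\dots>G_\nu=1$ of normal subgroups of $G$, each of index $2$ in the one before. For $e=\sum_ie_i2^{i-1}\in\{0,\dots,N-1\}$ with binary digits $e_i$, let
\[
v_e=(1+\gamma_1)^{e_1}\cdots(1+\gamma_\nu)^{e_\nu}\in\A .
\]

\begin{lemma}\label{lem:tri}
We have $v_{N-1-e}\,v_e=\sum_{\gamma\in G}\gamma\ne0$, and $v_{N-1-e}\,v_{e'}=0$ for $e'>e$. In particular, the $v_e$ form a basis of $\A$. The ideal $\mathcal I$ of elements whose coefficients sum to zero is nilpotent.
\end{lemma}
\begin{proof}
We use induction on $\nu$ over all groups with such a chain. The case $\nu=0$ is trivial. The subgroup $G_{\nu-1}=\{1,\gamma_\nu\}$ is normal, so $y=1+\gamma_\nu$ is central and $y^2=0$. The kernel of $\A\to\F_2[G/G_{\nu-1}]$ is $y\A$.

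Let $e'\ge e$. If $e'_\nu>e_\nu$, both $v_{N-1-e}$ and $v_{e'}$ contain the factor $y$, and their product is zero. Otherwise $e'_\nu=e_\nu$, and the product is $yw$, where $w$ is the corresponding product for the lower digits. Now $yw$ depends only on the image of $w$ in $\F_2[G/G_{\nu-1}]$. By induction this image is the sum of all group elements if $e'=e$, and zero if $e'>e$. This proves the two identities. Induction also gives $\mathcal I^t\subseteq y\A$ for some $t$, so $\mathcal I^{2t}=0$.
\end{proof}

\subsection{Register programs}

A \emph{register program} has a constant number $K$ of registers $X_1,\dots,X_K\in\A$. In one step it computes the flags $\chi=(\mathbf 1[X_\kappa\ne0])_{\kappa\in[K]}$ and simultaneously updates
\begin{equation}\label{eq:reg}
X_\kappa\gets\beta_\kappa(\chi)+\sum_{\kappa'}\alpha_{\kappa\kappa'}(\chi)X_{\kappa'} .
\end{equation}
Here $\beta_\kappa(\chi)\in\{0,1\}$, and $\alpha_{\kappa\kappa'}(\chi)$ is a sum of some of the $17$ elements $1,a_1^{\pm1},\dots,a_8^{\pm1}$. These tables do not depend on $n$.

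\begin{lemma}\label{lem:reg}
Some register program simulates each step of $\M$ in $O(N^2)$ steps. It stores the tape $x$, padded with zeros, as $X_1=\sum_ex_ev_e$, and leaves $X_1$ unchanged after $\M$ halts. The initial values of the other registers do not depend on the input.
\end{lemma}
\begin{proof}
Registers with values in $\{0,1\}$ implement any finite control. A register holding $a_1^t$ is a counter modulo $Q$. We increment or decrement it by multiplying by $a_1^{\pm1}$, and test $t=0$ by writing $a_1^t+1$ to another register.

With a few extra counters, we can copy a counter, double it, or halve it with remainder in $O(Q)$ steps. A counter therefore holds a stack of up to $j-1$ bits below a leading $1$. Two stacks per track give a work tape of $j-1$ cells over any fixed alphabet, at a cost of $O(Q)$ per move. Since $\nu\le16(j-1)$, this tape has room for $O(\nu)$ bits. We keep the head position $e^*$ of $\M$ and the loop indices on it.

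To multiply a register on the left by $1+\gamma_{8h+p}$, we copy it, multiply the copy $2^h$ times by $a_p$, and add. Multiplication by any $v_e$ thus takes $Q\nu^{O(1)}$ steps.

To read cell $e^*$, set $X'\gets X_1$ and go through $e=0,1,\dots,e^*$, maintaining $X'=\sum_{e'\ge e}x_{e'}v_{e'}$. By Lemma~\ref{lem:tri}, $x_e=1$ exactly when $v_{N-1-e}X'\ne0$. In that case we add $v_e$ to $X'$. To flip cell $e^*$, we add $v_{e^*}$ to $X_1$. One step of $\M$ costs $NQ\nu^{O(1)}=O(N^2)$ steps.
\end{proof}

\subsection{The code}

We use the following consequence of Kazhdan's property (T), due to Margulis; see \cite[Chapters 3 and 4]{lub}. Let $\Gamma$ have finite index in $\mathrm{SL}_3(\mathbb Z)$, and let $S$ be a finite symmetric generating set containing the identity. Then there is $\lambda_0<1$ such that, on every finite quotient of $\Gamma$, averaging over $S$ has norm at most $\lambda_0$ on functions of mean zero.

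Taking all products of a fixed length gives a list $\sigma_1,\dots,\sigma_d\in\Gamma_1$, independent of $n$, such that the operator $(P\psi)(\gamma)=\frac1d\sum_t\psi(\gamma\sigma_t)$ on $G$ is symmetric and has norm at most $\lambda=1/200$ on functions of mean zero. By Chebyshev's inequality, if $A\subseteq G$ has density $\alpha$, then
\begin{equation}\label{eq:sample}
\{\gamma:|P^h\mathbf 1_A(\gamma)-\alpha|\ge\theta\}\quad\text{has density at most}\quad\lambda^{2h}\alpha/\theta^2 .
\end{equation}

By repeating the list, we make $d$ a large multiple of $4$. Fix $H,H'\in\F_2^{d/4\times d}$ whose kernels have minimum distance at least $d/32$ and whose $d/2$ rows together are linearly independent. Random matrices have these properties for large $d$, because the binary entropy of $1/32$ is less than $1/4$.

A \emph{word} is a tuple $w\in\A^d$, with bits $w_t(\gamma)$. We regard the bit $w_t(\gamma)$ as an edge from a left vertex $\gamma$ to a right vertex $\gamma\sigma_t$. The \emph{view} of a vertex is the list of the $d$ bits on its edges, ordered by $t$. A word is a \emph{codeword} if all left views lie in $\ker H$ and all right views lie in $\ker H'$. Equivalently,
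\[
\sum_tw_tH_{it}=0\quad\text{and}\quad\sum_tw_t\sigma_tH'_{it}=0\qquad\text{for all }i\in[d/4].
\]
These equations have the form $w\Lambda=0$ with $\Lambda\in\A^{d\times d/2}$, so the code is closed under left multiplication by $\A$. Modulo $\mathcal I$, the matrix $\Lambda$ is $(H^\top\ H'^\top)$, which has an invertible square submatrix of order $d/2$. Since $\mathcal I$ is nilpotent, the same submatrix of $\Lambda$ is invertible over $\A$. The other $d/2$ coordinates of a codeword can therefore be chosen freely. Fix a codeword $w^*$ with one coordinate equal to $1\in\A$. We encode a register $X$ as the codeword $Xw^*$, from which $X$ can be read off.

\textbf{Decoding.} We use Z\'emor's decoder \cite{zemor}. Its rounds alternate between the two sides, starting on the left. A round replaces each view on that side by a nearest vector of the corresponding kernel. A view with fewer than $d/64$ wrong bits is restored.

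Put $\alpha_0=2^{-13}$, and suppose that a word differs from a codeword in at most an $\alpha_0$ fraction of its bits. After the first round, the wrong bits lie in the views of a set of left vertices of density at most $64\alpha_0=1/128$. Suppose that after some round they lie in the views of a set $A$ of density $\alpha\le1/128$. In the next round only vertices with $P\mathbf 1_A\ge1/64$ can remain wrong. By \eqref{eq:sample}, their density is at most $(128\lambda)^2\alpha\le\alpha/2$. Hence, for even $h$,
\begin{equation}\label{eq:decode}
\text{after $h+1$ rounds, at most a $2^{-h-7}$ fraction of the left views are wrong.}
\end{equation}
Thus $O(\log N)$ rounds recover the codeword. The decoder fixes codewords, so a nonzero codeword has more than an $\alpha_0$ fraction of nonzero bits. It therefore also has more than an $\alpha_0$ fraction of nonzero left views.

\subsection{One step on encoded registers}

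Put $\xi=\alpha_0/(36K)$, and fix an even $h$ with $2^{-h-7}\le\xi$ and $16\lambda^{2h}/\alpha_0^2\le\xi$. Define a map $\Psi$ on $K$-tuples of words as follows.
\begin{enumerate}
\item Apply $h+1$ decoding rounds to each word. Call the results $w^{(1)},\dots,w^{(K)}$.
\item Let $A_\kappa$ be the set of left vertices whose view in $w^{(\kappa)}$ is nonzero. Each left vertex $\gamma$ guesses the flags by setting $\chi_\kappa(\gamma)=\mathbf 1[P^h\mathbf 1_{A_\kappa}(\gamma)>\alpha_0/2]$.
\item The left view at $\gamma$ of the new $\kappa$-th word is the left view at $\gamma$ of
\[
\beta_\kappa(\chi(\gamma))\,w^*+\sum_{\kappa'}\alpha_{\kappa\kappa'}(\chi(\gamma))\,w^{(\kappa')}.
\]
\end{enumerate}

\begin{lemma}\label{lem:step}
Suppose that each input word is within relative Hamming distance $\alpha_0$ of the encoding of its register. Then each output word of $\Psi$ is within relative distance $\alpha_0/2$ of the encoding of the register updated by \eqref{eq:reg}. Each output bit depends on $O(1)$ input bits, and each input bit affects $O(1)$ output bits.
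\end{lemma}
\begin{proof}
By \eqref{eq:decode}, each $w^{(\kappa)}$ has at most a $\xi$ fraction of wrong left views. So $A_\kappa$ has density at most $\alpha_0/4$ if $X_\kappa=0$, and at least $3\alpha_0/4$ otherwise. By \eqref{eq:sample}, each flag is guessed wrongly by at most a $\xi$ fraction of the vertices.

For $a\in G$, the left view of $aw$ at $\gamma$ is the left view of $w$ at $a^{-1}\gamma$. The new views at $\gamma$ are therefore correct unless one of its $K$ flags, or one of the $17K$ views it may read, is wrong. This excludes a fraction at most $18K\xi=\alpha_0/2$ of the vertices. All dependencies are given by a bounded number of left and right translations of $G$, which proves the last claim.
\end{proof}

\subsection{Wiring the machine}

Call the conjunction of the inputs of a block its \emph{value}. A block supplies its value and the negation, and every function of $O(1)$ bits has a formula of constant size in conjunctions and negations. A block that receives two copies of a signal delays that signal by one step and can feed two more such blocks. This provides delays and fan-out. By Lemma~\ref{lem:step}, $\Psi$ is therefore computed by a layered circuit of constant depth $\tau$ with $O(N)$ AND blocks, in which every output coordinate is used at most once. Its first and last layers have one block for each of the $KNd$ bits.

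Identify the last layer with the first, and call it layer $0$. The result is a machine with $n\le b\le Cn$ blocks. To form $\Enc(x)$, set both inputs of each block of layer $0$ to the corresponding bit of the encoded initial registers of Lemma~\ref{lem:reg}. Set all other inputs to zero. This map is affine in $x$.

Consider a $\delta$-faulty run, and let $t$ be a multiple of $\tau$. The values of layer $0$ at time $t+\tau$ are determined by its values at time $t$ and by the faults in layer $i$ at time $t+i$, for $0\le i<\tau$. Each such fault affects at most $8^\tau$ of them. The new values thus agree with $\Psi$ of the old values in all but $\tau8^\tau\delta b$ positions. Choose the constant $\delta$ so that this number is at most $\alpha_0Nd/2$.

By Lemma~\ref{lem:step} and induction, at time $i\tau$ each word is within relative distance $\alpha_0$ of the encoding of its register after $i$ program steps. Let $\Dec$ decode the first word and expand $X_1$ in the basis $(v_e)$. Lemma~\ref{lem:reg} now gives \eqref{eq:exact}. \qed

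\section{Proof of the worst-case error theorem}\label{app:worst}

Let $\mathcal G$ be the event that $g$ is $L$-Lipschitz and $\err(g,z)\le\varepsilon$. Define
\[
W(s)=\{i:\mar_i(s)<\tfrac18\},\qquad
D(s,s')=\{i:\max_o|g(s)_{i,o}-g(s')_{i,o}|\ge\tfrac18\}.
\]
Put $J=256rL^2b$ and $\lambda=(b+J)/(B-b)$. If $B\ge CL^2b$, then $\lambda\le257r/(C-1)$, so we can make $\lambda$ as small as we wish.

Suppose that $s$ and $s'$ agree with $z$ on the spare blocks, so that $\|s-s'\|^2\le4rb$. A spare block in $W(s)$ either has $\mar_i(z)<1/4$ or lies in $D(s,z)$. Hence on $\mathcal G$,
\begin{equation}\label{eq:sizes}
|D(s,s')|\le J\qquad\text{and}\qquad|W(s)|\le\varepsilon B+J+b\le(\varepsilon+\lambda)B .
\end{equation}

Set
\[
\alpha=2^r\varepsilon+\zeta,\qquad \kappa=\frac{2^r\varepsilon+\zeta/3}{2^r\varepsilon+2\zeta/3}<1,
\]
and fix $\xi\in(0,1)$ so small that $(e/(\xi\varepsilon))^\xi\le\kappa^{-1/2}$. Let $a=\lfloor\zeta b/3\rfloor$ and $t=\lfloor\xi a\rfloor$. We may assume that $b$ is large enough that $t\ge\xi\zeta b/6$, since smaller $b$ are covered by increasing $C$. Choose $C$ so that $\lambda\le2^{-r}\zeta/3$ and $\lambda^{\xi\zeta/6}\le2^{-r-3}$.

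\textbf{Step 1: decoupling.} Let $\mathcal B$ be the event that, for some $A\subseteq[b]$ and some $u$, the set $D=D(z^{A\gets u},z^{[b]\gets u})$ satisfies $|D|\le J$ and $|D\cap A|\ge t$.

Fix $A$. The sum over $u$ of the probability of these two inequalities is $2^{rb}$ times their probability for a uniformly random $u$ independent of $(g,z)$. For such $u$, let $I$ consist of $A$ and the spare blocks. On $I$ the two states agree, and their blocks are i.i.d.\ and independent of the remaining blocks. Lemma~\ref{lem:sym} therefore applies with $p=\lambda$ and bounds the probability by $2^b\lambda^t$. Summing over $A$ gives
\[
\PP[\mathcal B]\le2^{(r+2)b}\lambda^t\le2^{-b}.
\]

\textbf{Step 2: small sets.} Call a set $A\subseteq[b]$ of size $a$ \emph{suspect} if, for some $u$, the set $W=W(z^{A\gets u})$ satisfies $|W|\le(\varepsilon+\lambda)B$ and $|W\cap A|\ge a-t$. Only the $2^{ra}$ values of $u$ on $A$ matter. For a uniformly random value the state $z^{A\gets u}$ is uniform, so Lemma~\ref{lem:sym} with $I=[B]$ gives
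\[
\PP[A\text{ is suspect}]\le2^{ra}\binom at(\varepsilon+\lambda)^{a-t}\le\kappa^{-a/2}\,(2^r\varepsilon+\zeta/3)^a .
\]
The last step uses $\binom at\varepsilon^{-t}\le(e/(\xi\varepsilon))^{\xi a}$.

\textbf{Step 3: counting.} We use the subset-counting device of \cite{sss}. Suppose that $\mathcal G$ holds, that $\mathcal B$ does not, and that $F=E(z^{[b]\gets u})\cap[b]$ has more than $\alpha b$ elements for some $u$.

Let $A\subseteq F$ have size $a$. A block of $A$ has the same label at $z^{A\gets u}$ as at $z^{[b]\gets u}$, and its margin at the latter state is at most $0$. It therefore lies in $W(z^{A\gets u})$ unless it lies in $D(z^{A\gets u},z^{[b]\gets u})$. By \eqref{eq:sizes} and the failure of $\mathcal B$, the set $A$ is suspect.

Thus a fraction at least $(\alpha-a/b)^a\ge(2^r\varepsilon+2\zeta/3)^a$ of the $a$-subsets of $[b]$ are suspect. By Step 2 and Markov's inequality, this has probability at most $\kappa^{a/2}$. The event in Theorem~\ref{thm:worst} therefore has probability at most $2^{-b}+\kappa^{a/2}\le Ce^{-cb}$. \qed

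\section{Proof of the training theorem}\label{app:sgd}

\begin{lemma}\label{lem:sgd}
There is an absolute constant $C$ such that, for every integer $\rho\ge C$, every even $k\ge\rho^2$ and every $\varepsilon>0$, the network trained as in Theorem~\ref{thm:sgd} is $C\sqrt\rho$-Lipschitz and has $\err(g,z)\le\varepsilon$ with probability at least $1-C/(\varepsilon\sqrt\rho)-3e^{-k}$.
\end{lemma}
\begin{proof}
The conjunction of $a,a'\in\{\pm1\}$ is $(-1+a+a'+aa')/2$. Accordingly, write
\[
f(s)=\mu+Ms+q(s),
\]
where $Ms$ and $q(s)$ collect the linear and quadratic terms. Then $\|M\|=2$, $\|q(s)\|^2=k$ and $\|f(s)-\mu\|\le3\sqrt k$. Every block of the map $s\mapsto\mu+Ms$ has margin at least $1/2$, so
\begin{equation}\label{eq:errlin}
\err(g,z)\le\tfrac{32}{k}\|g(z)-\mu-Mz\|^2 .
\end{equation}

Let $s_j$ be the example at step $j$ and $y_j=f(s_j)-\mu$. Put $A_j=\sqrt{2/n_h}\,W_j$, $h_j=\ReLU(A_js_j)$ and $r_j=V_jh_j-y_j$. The updates are
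\[
V_{j+1}=V_j-\eta r_jh_j^\top,\qquad A_{j+1}=A_j-\tfrac{2\eta}{n_h}D_jV_j^\top r_js_j^\top,
\]
where $D_j$ is diagonal with entries in $[0,1]$.

\textbf{Norms.} Let $Y_j$ have columns $y_0,\dots,y_{j-1}$, and let $\mathcal N_j$ be the event that $\|A_0\|\le3$ and $\|Y_j\|\le C_0\sqrt m$. These events decrease with $j$, and $\mathcal N_j$ is determined before $s_j$ is drawn.

We use two standard bounds \cite[Theorem 4.4.5 and Corollary 7.3.3]{versh}. With probability at least $1-2e^{-t^2}$, an $n_1\times n_2$ matrix with independent, centered, uniformly bounded entries has norm at most $C(\sqrt{n_1}+\sqrt{n_2}+t)$. With probability at least $1-2e^{-ct^2}$, a standard Gaussian matrix has norm at most $\sqrt{n_1}+\sqrt{n_2}+t$. The matrix $Y_m$ consists of eight signed copies of a $B\times m$ matrix of the first kind. Hence $\PP[\mathcal N_m]\ge1-3e^{-k}$ for a suitable $C_0$ and large $\rho$.

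We claim that on $\mathcal N_j$,
\begin{equation}\label{eq:norms}
\|V_j\|\le C_0\sqrt\rho\qquad\text{and}\qquad\|A_j-A_0\|\le C/\rho\le1 .
\end{equation}
Assume this for all $i<j$. Then $\eta\|h_i\|^2\le16/\rho\le1$, so $\Pi_i=I-\eta h_ih_i^\top$ satisfies $0\preceq\Pi_i\preceq I$. Since $V_{i+1}=V_i\Pi_i+\eta y_ih_i^\top$, we have $V_i=Y_iZ_i$, where $Z_0$ is empty and $Z_{i+1}$ is $Z_i\Pi_i$ with the row $\eta h_i^\top$ appended. Inductively,
\[
Z_{i+1}^\top Z_{i+1}=\Pi_iZ_i^\top Z_i\Pi_i+\eta(I-\Pi_i)\preceq\eta(\Pi_i^2+I-\Pi_i)\preceq\eta I .
\]
Thus $\|V_j\|\le C_0\sqrt{m\eta}=C_0\sqrt\rho$. Also $\|r_i\|\le(4C_0+3)\sqrt{\rho k}$ for $i<j$, which gives
\[
\|A_j-A_0\|\le\frac{2\eta m}{n_h}\,C_0(4C_0+3)\rho k=\frac{2C_0(4C_0+3)}{\rho}.
\]
This proves \eqref{eq:norms}. On $\mathcal N_j$, the $j$-th iterate is therefore $4C_0\sqrt\rho$-Lipschitz.

\textbf{A comparator.} Let $h^0(s)=\ReLU(A_0s)$. As observed in \cite{alm}, the transpose approximately inverts a random ReLU layer. Indeed, $A_0^\top h^0(s)$ is an average of $n_h$ independent copies of $2w\ReLU(w^\top s)$ with $w\sim N(0,I_k)$. This vector has mean $s$ and expected squared norm $2k(k+2)$. Hence $\E\|A_0^\top h^0(s)-s\|^2\le4k/\rho^3$.

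Put $V^*=MA_0^\top$, $\Delta_j=V_j-V^*$, $p_j=\Delta_jh_j$ and $e_j=Ms_j-V^*h_j$. On $\mathcal N_j$ we have $\|V^*\|\le6$, $\|\Delta_j\|\le C\sqrt\rho$ and $\|h_j-h^0(s_j)\|\le C\sqrt k/\rho$. Consequently,
\begin{equation}\label{eq:e}
\E[\mathbf 1_{\mathcal N_j}\|e_j\|^2]\le Ck/\rho^2 .
\end{equation}

Next let $S=\E_s[q(s)h^0(s)^\top]$. Each of its $4k$ rows is $\pm\frac12$ times a Fourier coefficient of $h^0$ of degree two. By the symmetry of $A_0$, all $\binom k2$ such coefficients have the same expected squared norm. Since $\E\|h^0(s)\|^2=k$, Parseval's identity gives $\E\|S\|_F^2\le k^2/\binom k2\le4$. Replacing $h_j$ by $h^0(s_j)$ and averaging over $s_j$, we obtain
\begin{equation}\label{eq:q}
\E[\mathbf 1_{\mathcal N_j}\langle q(s_j),p_j\rangle]\le\E[\mathbf 1_{\mathcal N_j}\|\Delta_j\|_F\|S\|_F]+\frac{Ck}{\sqrt\rho}\le C\sqrt{\rho k}+\frac{Ck}{\sqrt\rho}\le\frac{Ck}{\sqrt\rho},
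\end{equation}
where the last step uses $k\ge\rho^2$.

\textbf{Descent.} We have $r_j=p_j-e_j-q(s_j)$. On $\mathcal N_j$, for $\rho\ge96$,
\begin{align*}
\|\Delta_{j+1}\|_F^2&=\|\Delta_j\|_F^2-2\eta\langle r_j,p_j\rangle+\eta^2\|h_j\|^2\|r_j\|^2\\
&\le\|\Delta_j\|_F^2+\eta\bigl(-\|p_j\|^2+3\|e_j\|^2+2\langle q(s_j),p_j\rangle+48k/\rho\bigr).
\end{align*}
Multiply by $\mathbf 1_{\mathcal N_j}\ge\mathbf 1_{\mathcal N_{j+1}}$, take expectations, and sum over $j$. Using \eqref{eq:e}, \eqref{eq:q} and $\|V^*\|_F^2\le Ck$, we get
\[
\frac1m\sum_{j<m}\E[\mathbf 1_{\mathcal N_j}\|p_j\|^2]\le\frac{Ck}{\eta m}+\frac{Ck}{\sqrt\rho}\le\frac{Ck}{\sqrt\rho}.
\]
The $j$-th iterate $g_j$ satisfies $g_j(s_j)-\mu-Ms_j=p_j-e_j$. Like $z$, the state $s_j$ is uniform and independent of $g_j$ and $\mathcal N_j$. By \eqref{eq:errlin}, the returned network has $\E[\mathbf 1_{\mathcal N_m}\err(g,z)]\le C/\sqrt\rho$. Markov's inequality finishes the proof.
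\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
The trained network is exchangeable, because block permutations preserve $\mu$ and the laws of the initial weights and of the data. Take $\varepsilon_0$ from Theorem~\ref{thm:main}, and choose $\rho$ so that $C/(\varepsilon_0\sqrt\rho)\le\beta/3$ in Lemma~\ref{lem:sgd}. Then $L=C\sqrt\rho$ is a constant, so some even $k=O(n)$ meets the requirements of both results. By padding the tape, we may assume that $n$ exceeds a constant large enough to make each of the two exponential terms at most $\beta/3$. A union bound completes the proof.
\end{proof}

\section{Proofs of the voting theorem and the lower bound}\label{app:rest}

\begin{proof}[Proof of Theorem~\ref{thm:vote}]
Fix a machine state and one block of the machine. Let $s$ be the resulting network input, and let $A$ be the set of the $R$ copies of that block. Let $I$ consist of $A$ and all spare blocks with the same template. Permutations of $I$ fix $s$, so by Lemma~\ref{lem:sym} the set $E(s)\cap I$ is uniform given its size. Hoeffding's inequality for sampling without replacement \cite{hoeffding} gives
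\[
\PP\bigl[\,|E(s)\cap I|\le(\tfrac12-\tfrac\theta2)|I|\text{ and }|E(s)\cap A|\ge R/2\,\bigr]\le e^{-\theta^2R/2}.
\]
The union of these $n2^{rn}$ events has probability at most $\beta$.

Suppose that none of them occurs and that $g$ meets the hypotheses. At most $64rL^2b$ outputs move by $1/4$ or more between $z$ and $s$. Hence
\[
|E(s)\cap I|\le(\tfrac12-\theta)|I|+64rL^2b+R\le(\tfrac12-\tfrac\theta2)|I| .
\]
So fewer than half of the copies of any block are wrong on any machine state.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $Z$ contain each state independently with probability $2^{-n/2}$. Put $R=\lceil4k/L^2\rceil$ and
\[
g(s)=\psi(s)f(s),\qquad\psi(s)=\min\{1,\operatorname{dist}(s,Z)/R\},
\]
where $\operatorname{dist}$ is Hamming distance. This network is exchangeable.

If $s$ and $s'$ differ in $h$ bits, then $\|s-s'\|=2\sqrt h$, $\|f(s)-f(s')\|\le\sqrt{32h}$ and $|\psi(s)-\psi(s')|\le\sqrt{h/R}$. Since $\|f(s)\|=2\sqrt k$, the Lipschitz constant of $g$ is at most $\sqrt8+\sqrt{k/R}\le\sqrt8+L/2\le L$.

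We have $g(z)=f(z)$ unless $Z$ meets the ball of radius $R-1<4k/L^2$ around $z$. This ball has at most
\[
(eL^2/4)^{4k/L^2}\le2^{8k\log_2L/L^2}\le2^{n/4}
\]
points, so $\PP[\err(g,z)>0]\le2^{-n/4}$.

Among $2^n$ given states, the number in $Z$ has mean $2^{n/2}$ and variance at most $2^{n/2}$. By Chebyshev's inequality, it is at least $2$ with probability at least $1-2^{2-n/2}$. The network vanishes on every state in $Z$.
\end{proof}

\end{document}
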